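# Conditional Covariance Selection under Arbitrary Stationary Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a $p$-dimensional vector whose precision matrix $\Omega(z)$, conditional on an index $Z=z$, has the same sparse support for all $z$. Suppose that only $Y=X+W$ is recorded. The covariance of $W$ does not depend on $z$, but it is unknown and may be dense, of full rank and as large as the signal. Without the index, no edge can be established. We prove that variation of the entries of $\Omega(z)$ removes the confounder, and we determine the cost. If the entries have an unpredictable component of size $\sigma$, a graph of bounded degree can be recovered in polynomial time from order $\sigma^{-4}\log p$ observations, grouped at order $\log p$ index values. If false edges must also be avoided when the variation assumption fails, the sample size is of order $\sigma^{-10}\log p$. Both orders are optimal, and the sample sizes are polynomial in the degree. We also show that $d^2/2+\mathcal O(d)$ index values are necessary and sufficient for generic identification at degree $d$. Finally, we estimate the confounding covariance and construct point-wise confidence intervals for the entries of $\Omega(z)$.

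## 1 Introduction

A zero in a precision matrix is easily destroyed. Measurement error, batch effects and unrecorded common causes all add a term to the covariance matrix, and the inverse of the sum is usually dense. Confounding is therefore a basic obstacle to covariance selection (Dempster, 1972). For identically distributed data it cannot be overcome without restricting the confounder. Indeed, every positive definite $C$ equals $tI+(C-tI)$ with both terms positive definite, so the empty graph always explains the data.

Wang and Kolar (2014), following Kolar et al. (2010), study a model in which the graph is fixed while its weights depend on an environmental index $Z$. They recover the graph and give confidence intervals for its weights. In their work, and in related work on time-varying graphs (Zhou et al., 2010; Lu et al., 2018), the dependence on $Z$ is a difficulty to be handled by smoothing, and $X$ is observed exactly.

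This paper shows that the same dependence can be used to remove confounding. We observe a vector whose conditional covariance is
$$C(z)=\Omega(z)^{-1}+\Psi, \tag{1}$$
where $\Psi\succeq0$ is unknown and has no structure. Subtracting the correct $\Psi$ and inverting gives the same zeros at every $z$. A wrong guess can create a false zero at a few index values. We prove that it cannot maintain that zero as the weights move, and we find the exact order at which it fails.

Our results relate to three lines of research: (i) graphical models with latent variables, (ii) graphical models with measurement error, and (iii) identification from heterogeneous environments.

With latent variables, Chandrasekaran et al. (2012) and Shah et al. (2020) require a small number of factors whose effects are spread over the coordinates. Tan et al. (2016) require replicates that share the value of the latent variable. Geng et al. (2018) adjust for a confounder that is observed. With measurement error, Loh and Wainwright (2012) take the noise covariance to be known or separately estimated. If it is unknown, even diagonal noise leaves the graph determined only up to an equivalence class (Katiyar et al., 2019; Zahin et al., 2022).

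The third line is the closest. Rigobon (2003), Rothenhäusler et al. (2015) and Pfister et al. (2019) use the fact that a stationary confounder cancels from differences of covariance matrices, and we take this starting point from them. In their models the differences have the form $ADA^T$, with $A$ fixed and $D$ diagonal, so joint diagonalization applies. Li (2026) uses targeted covariance changes to learn a directed graph under confounding. Xu et al. (2026) identify dependent components from several domains when the noise is absent or has known variance. In (1) all the weights may change, no intervention targets are known, and the differences have no common diagonalization. We know of no earlier guarantee for an undirected graph under an unrestricted $\Psi$ in this setting.

The main results are as follows. Theorem 1 gives exact recovery, with no irrepresentable condition and no lower bound on the average edge weights. Theorem 2 gives a procedure that avoids false edges whether or not the weights vary. Theorem 4 shows that the resulting sample sizes, $\sigma^{-4}\log p$ and $\sigma^{-10}\log p$, cannot be improved. Proposition 5 counts the index values needed for identification. Theorem 6 and Corollary 7 give estimates of $\Psi$ and $\Omega(z)$, with confidence intervals.

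### 1.1 Notation

We write $[p]=\{1,\dots,p\}$. For a matrix $A$, $\|A\|$ is the spectral norm, $\|A\|_\infty$ is the largest absolute entry, and $A_B$ is the principal submatrix on $B$. For a graph $S$ on $[p]$, the relation $x\simeq y$ means that $x=y$ or $xy\in S$, and $S[x]=\{y:y\simeq x\}$. We set $E_{xx}=e_xe_x^T$, and $E_{xy}=e_xe_y^T+e_ye_x^T$ for $x\ne y$. The derivative in the direction $E_{xy}$ is $\partial_{xy}$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 2 Methodology

Section 2.1 states the model, Section 2.2 defines two graph estimators, and Section 2.3 describes the covariance estimates that they use.

### 2.1 Preliminaries

We observe $(Y,Z)$ with $Y=X+W\in\mathbb R^p$, $p\ge2$. Given $Z=z$, the vectors $X$ and $W$ are centered and uncorrelated, with covariances $\Sigma(z)=\Omega(z)^{-1}$ and $\Psi$. There is a fixed graph $S$, of maximum degree at most $d\ge1$, such that $\Omega_{xy}(z)=0$ for all $z$ unless $x\simeq y$.

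The procedures take as input symmetric estimates $\widehat C_k$ of $C(z_k)$ at index values $z_1,\dots,z_K$. They use three constants, defined in Section 3: a bound $\Lambda$, a level of variation $\sigma$ and an accuracy $\epsilon$. Put
$$q=6d+6,\qquad L=q\Lambda,\qquad \eta=L^{-8}\sigma,\qquad \lambda=L^9\epsilon .$$
No attempt is made to optimize powers of $L$.

### 2.2 Estimation Procedure

For $B\subseteq[p]$, let $\mathcal C_B$ be the finite set of symmetric matrices on $B$ with entries in $\epsilon\mathbb Z\cap[-\Lambda,\Lambda]$. These are the candidates for $\Psi_B$. A candidate $\Phi$ is *admissible at $k$* if the eigenvalues of $\widehat C_{k,B}-\Phi$ lie in $[1/(2L),2L]$. In that case we write
$$\widehat\Theta_k(\Phi)=(\widehat C_{k,B}-\Phi)^{-1}.$$

**Certifying edges.** The first estimator retains a pair only if no confounder accounts for it. A pair $u<v$ is *explained away* if there is a set $A\ni u$, with $|A|\le d+1$, that has the following property. For every $B\supseteq A\cup\{v\}$ with $|B|\le3d$, there is a $\Phi\in\mathcal C_B$ such that, for more than $K/2$ values of $k$,
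$$\Phi\text{ is admissible at }k\quad\text{and}\quad|\widehat\Theta_k(\Phi)_{uv}|\le\lambda. \tag{2}$$
Let $\widetilde S$ be the set of pairs that are not explained away. This estimator does not use $\sigma$.

**Recovering the graph.** The second estimator also requires an explanation to satisfy inequalities that hold when its own weights vary. Fix $u<v$. A *claim* is a pair of proposed neighborhoods $A_u\ni u$ and $A_v\ni v$, each of size at most $d+1$. Let $B\supseteq A_u\cup A_v$ and $\Phi,\Phi'\in\mathcal C_B$. We say that $\Phi$ *defends the claim against $\Phi'$ at $k$* if the following two conditions hold.

**(D1)** $\Phi$ is admissible at $k$, and $|\widehat\Theta_k(\Phi)_{xa}|\le\lambda$ for $x\in\{u,v\}$ and $a\in B\setminus A_x$.

**(D2)** If $\Phi'$ is admissible at $k$, then $\widehat M=\widehat\Theta_k(\Phi)^{-1}\widehat\Theta_k(\Phi')$ satisfies
$$|(\widehat M^{-1})_{xx}|\ge\frac{\eta}{4L},\qquad \eta\,|\widehat M_{xa}\widehat M_{yb}|\le2|\widehat\Theta_k(\Phi')_{ab}|+\lambda$$
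for all $x\in\{u,v\}$, $y\in A_x$ and $a,b\in B$.

The claim *survives* if, for every $B\supseteq A_u\cup A_v$ with $|B|\le4d+2$, there is one $\Phi$ that defends it against each $\Phi'$ at more than $K/2$ values of $k$. Let $\widehat S$ be the set of pairs for which some surviving claim has $v\in A_u$.

Enumeration computes both estimators in $Kp^{\mathcal O(d)}(\Lambda/\epsilon)^{\mathcal O(d^2)}$ operations. This is polynomial when $d$ is bounded.

**Relationship to related work.** Searching over small conditioning sets is standard in structure learning. Pairwise comparisons decided by a majority of blocks are familiar from median-of-means tournaments (Lugosi and Mendelson, 2020). The new ingredients are the inequalities in (D2) and the lower bound, uniform over $\Phi$, that rules out (2) on an edge.

### 2.3 Local Covariance Estimates

We consider two sampling designs. In both, the conditional fourth moments of the coordinates of $Y$ are bounded by a constant.

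*Grouped design.* There are $n/K$ independent observations at each $z_k$, and $\widehat C_k$ is their second moment matrix. The estimates are independent, and each entry has root mean squared error $\lesssim(K/n)^{1/2}$.

*Smooth design.* This is the design of Wang and Kolar (2014). The pairs $(Y^i,Z^i)$ are i.i.d., and $Z$ has a Lipschitz density on $[0,1]$ that is bounded away from zero. We assume $\|C'(z)\|_\infty\le D$ and $\|C''(z)\|_\infty\le D^2$, where $K\le D\le n$. Put $z_k=(k-1/2)/K$ and $h=(2D)^{-1}(D/n)^{1/5}$. Let $\widehat C_k$ be the average of $Y^i(Y^i)^T$ over $|Z^i-z_k|<h$, or zero if this window is empty.

The windows are disjoint. Using only a Poisson$(n/2)$ number of the observations makes the estimates independent, and adds at most $e^{-n/6}$ to the error probabilities below. Each entry has squared bias $\lesssim D^4h^4$ on a non-empty window, and the remaining mean squared error is $\lesssim1/(nh)$. The root mean squared error is therefore $\lesssim(D/n)^{2/5}$.

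## 3 Consistent Graph Identification

We use the following assumptions. The curve $z\mapsto\Omega(z)$ may be random, and $\Psi$ may be chosen after the curve has been drawn.

**A1 (Covariance).** For some $\Lambda\ge1$, we have $\Omega_{uu}(z)\le\Lambda$ and $C_{uu}(z)\le\Lambda$ for all $u$ and $z$.

**A2 (Variation).** There is a $\sigma\in(0,1]$ such that the following holds for every $k$ and every $x\simeq y$. Given $\Omega(z_1),\dots,\Omega(z_{k-1})$ and all other entries of the symmetric matrix $\Omega(z_k)$, the entry $\Omega_{xy}(z_k)$ has a density bounded by $1/\sigma$.

**A3 (Accuracy).** Given the curve and $\Psi$, the matrices $\widehat C_k$ are independent. Every entry of $\widehat C_k-C(z_k)$ has second moment at most $\epsilon^2$, where $\epsilon\le L^{-5}$. Moreover,
$$K\ge8\{q^2\log(5\Lambda/\epsilon)+(q+2)\log p\}. \tag{3}$$

Assumption A1 restricts only diagonal entries, so $\|\Psi\|$ may be of order $p$. Assumption A2 is the bounded-density model of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). It allows dependence between entries and between index values. For example, it holds for
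$$\Omega(z)=\Omega^0(z)+\sigma\sum_{k}\phi_k(z)U_k. \tag{4}$$
Here $\Omega^0$ is any curve supported on $S$. The $\phi_k$ are smooth functions with disjoint supports, $0\le\phi_k\le1$ and $\phi_k(z_k)=1$. The matrices $U_k$ have independent uniform entries on $[-1/2,1/2]$ at the positions $x\simeq y$, and zeros elsewhere. The perturbation is not observed. In the smooth design with bounded degree, one can take $D\asymp K$ in (4) if $\Omega^0$ has two bounded derivatives and $\Omega$ is well conditioned.

**Theorem 1.** *Suppose that A1–A3 hold and $\epsilon\le L^{-31}\sigma^2$. Then $\mathrm{pr}(\widehat S=S)\ge1-p^{-1}$.*

A user may doubt A2. The next result shows that false edges can be avoided without it.

**Theorem 2.** *Under A1 and A3, $\mathrm{pr}(\widetilde S\subseteq S)\ge1-p^{-1}$. If A2 also holds and $\epsilon\le L^{-62}\sigma^5$, then $\mathrm{pr}(\widetilde S=S)\ge1-p^{-1}$.*

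Both theorems are proved in Appendix A.1. To translate them into sample sizes, fix $d$ and $\Lambda$ and let $p\ge1/\sigma$. Take $\epsilon$ equal to the stated bound, so that (3) holds with $K\asymp\log p$. Section 2.3 then shows that the following sample sizes suffice, up to factors polynomial in $d$ and $\Lambda$.

| | Grouped design | Smooth design, $D\asymp K$ |
|---|---|---|
| Theorem 1 | $\sigma^{-4}\log p$ | $\sigma^{-5}\log p$ |
| Theorem 2 | $\sigma^{-10}\log p$ | $\sigma^{-25/2}\log p$ |

The fifth power in Theorem 2 arises as follows. An error $\Delta$ in the confounder turns $\Omega$ into $P=(\Omega^{-1}+\Delta)^{-1}$. Variation at the edge $uv$ reaches $P_{uv}$ with gain at least of order $|M_{uu}M_{vv}|$, where $M=(I+\Delta\Omega)^{-1}$. Each of these two factors can vanish to second order as a function of $\Omega$, but never to third order. The total is $1+2+2$, whatever the degree.

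**Remark 3.** The conclusions remain true if up to $K/4$ of the matrices $\widehat C_k$ are replaced by arbitrary ones, since the proofs need only a majority of good indices. Stationarity of $W$ may therefore fail at a quarter of the index values.

The orders for the grouped design are optimal, and no other design improves them.

**Theorem 4.** *There are absolute constants $\Lambda_0,\sigma_0,c_0>0$ with the following property. Let $p\ge12$, $d\ge5$, $\Lambda\ge\Lambda_0$ and $\sigma\le\sigma_0$. Fix any distinct $z_1,\dots,z_K$. Suppose that $n$ conditionally independent Gaussian observations are taken, at design points independent of the curve and of $\Psi$. Let $\check S$ be any estimator.*

*(a) If $\mathrm{pr}(\check S=S)\ge3/4$ under every model satisfying A1 and A2, then $n\ge c_0\sigma^{-4}\log p$.*

*(b) If $\mathrm{pr}(\check S\subseteq S)\ge3/4$ under every model satisfying A1, and $\mathrm{pr}(\check S\supseteq S)\ge3/4$ under every model satisfying A1 and A2, then $n\ge c_0\sigma^{-10}\log p$.*

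The proof is in Appendix A.2. An unconfounded entry of size $\sigma$ is detected at the familiar scale $\sigma^{-2}\log p$, so arbitrary stationary confounding doubles the exponent for recovery.

At the population level, the number of index values needed does not depend on $p$.

**Proposition 5.** *(a) Let $K\ge\binom{d+3}{2}-1$. For almost every tuple $(\Omega_1,\dots,\Omega_K)$ of positive definite matrices supported on $S$, the following holds for all $\Psi$ and $\Psi'$. If*
$$\Omega_k^{-1}+\Psi=(\Omega_k')^{-1}+\Psi',\qquad k\in[K],$$
*where the $\Omega'_k\succ0$ are supported on a graph $S'$ of maximum degree at most $d$, then $S\subseteq S'$.*

*(b) If $K\le\binom{d+2}{2}-2$ and $S$ is the complete graph on $d+1$ vertices, this conclusion fails on a non-empty open set of tuples.*

The proof is in Appendix A.3.

## 4 Estimation and Confidence Intervals for Edges

A vertex $x$ is *simplicial* if $S[x]$ is a clique. Leaves are an example. For such a vertex, $(\Sigma(z)+te_xe_x^T)^{-1}$ differs from $\Omega(z)$ by a multiple of $\Omega(z)e_xe_x^T\Omega(z)$, so it is still supported on $S$. When $\Psi\succ0$, variance can therefore be moved between $X_x$ and $W_x$ without changing $C(z)$ or the graph. We now show that, under our assumptions, this is the only obstacle to recovering all the parameters.

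Suppose that $S$ has no simplicial vertex. A *witness* for $(x,y)$ is a pair $u\not\simeq v$ with $u\simeq x$ and $v\simeq y$. A witness always exists, also when $x=y$. Otherwise every vertex of $S[x]$ would be related to every vertex of $S[y]$. This would give $S[x]\subseteq S[y]$ and make $S[x]$ a clique.

Using $\widehat S$ in place of $S$, choose witnesses for $(x,x)$, $(y,y)$ and $(x,y)$. Let $B$ be the union of the closed neighborhoods of their endpoints, so that $|B|\le q$. Choose any $\Phi\in\mathcal C_B$ for which (2) holds for all three witnesses simultaneously, at more than $K/2$ values of $k$. Set $\widehat\Psi_{xy}=\widehat\Psi_{yx}=\Phi_{xy}$, or zero if the construction fails.

Given any symmetric estimate $\widehat C(z)$, and $u\simeq v$ in $\widehat S$, put
$$\widehat\Omega_{uv}(z)=\widehat\Theta(z)_{uv},\qquad \widehat\Theta(z)=(\widehat C_B(z)-\widehat\Psi_B)^{-1},\qquad B=\widehat S[u]\cup\widehat S[v].$$
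All other entries of $\widehat\Omega(z)$ are zero.

**Theorem 6.** *Suppose that the conditions of Theorem 1 hold and $S$ has no simplicial vertex. With probability at least $1-p^{-1}$,*
$$\|\widehat\Psi-\Psi\|_\infty\le L^{83}\sigma^{-7}\epsilon .$$
*On the same event, $\|\widehat\Omega(z)-\Omega(z)\|_\infty\le2L^3r(z)$ for every $z$ at which*
$$r(z):=\|\widehat C(z)-C(z)\|_\infty+\|\widehat\Psi-\Psi\|_\infty\le1/(2L^2).$$

In the smooth design the error in $\widehat\Psi$ is of order $(D/n)^{2/5}$. For slowly growing $D$, this is negligible at the undersmoothed rate $n^{-3/8}$ used by Wang and Kolar (2014).

**Corollary 7.** *Consider the smooth design with $Y\mid Z$ Gaussian. Let $d,\Lambda,\sigma$ be fixed, $n,p\to\infty$ and $D=n^{o(1)}$. Suppose that A1–A3 hold with $\epsilon\asymp(D/n)^{2/5}$ and that $S$ has no simplicial vertex. Fix $z\in(0,1)$. Let $\widehat C(z)$ be the second moment matrix of the $m$ observations with $|Z^i-z|\le n^{-1/4}$. Then, for $u\simeq v$,*
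$$\frac{\sqrt m\,\{\widehat\Omega_{uv}(z)-\Omega_{uv}(z)\}}{(\widehat V_{uu}\widehat V_{vv}+\widehat V_{uv}^2)^{1/2}}\to_D\mathcal N(0,1),\qquad \widehat V=\widehat\Theta(z)\widehat C_B(z)\widehat\Theta(z).$$

Both results are proved in Appendix A.4. The entries of $\widehat V$ used here estimate those of $\Omega+\Omega\Psi\Omega$. When $\Psi=0$, the variance reduces to the one in Wang and Kolar (2014).

## 5 Discussion

A fixed graph with varying weights carries more information than a single precision matrix. Under A2 it can be separated from any stationary confounder, with a sample size logarithmic in $p$.

Several questions remain open. Our powers of $d$ are large and our running time is exponential in $d^2$, so a practical algorithm is still needed. The exponents of $\sigma$ are sharp for the grouped design, but smoothing bias leaves a gap for the smooth design. Finally, our detection guarantees cover edges that vary. It would be useful to know when a constant edge can be certified from variation elsewhere in the graph.

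## A Proofs

### A.1 Proofs of the Theorems on Graph Identification

Note that $L\ge12$. Fix $B$ with $|B|\le q$ and an index $k$. Write $\Sigma=\Sigma_B(z_k)$ and $\Theta=\Sigma^{-1}$. With $\Omega=\Omega(z_k)$,
$$\Theta=\Omega_B-\Omega_{B,B^c}\Omega_{B^c}^{-1}\Omega_{B^c,B}. \tag{5}$$
By A1, all entries of $\Sigma$, $\Theta$ and $\Psi$ are at most $\Lambda$ in absolute value. Hence the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and each row of $\Theta$ has $\ell_1$ norm at most $L$. Call $x$ *interior* if $S[x]\subseteq B$. For such a vertex, (5) gives $\Theta_{xy}=\Omega_{xy}$ for all $y\in B$.

For a symmetric $\Delta$, consider the following functions of $\Theta$:
$$M=(I+\Delta\Theta)^{-1},\qquad N=M\Delta,\qquad P=\Theta M=(\Sigma+\Delta)^{-1}.$$
The matrices $N$ and $P$ are symmetric, and $M=I-N\Theta$. Since $I+\Delta(\Theta+H)=M^{-1}(I+NH)$, replacing $\Theta$ by $\Theta+H$ changes $M$, $N$ and $P$ to
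$$M-N\Gamma M,\qquad N-N\Gamma N,\qquad P+M^T\Gamma M,\qquad\text{where }\Gamma=H(I+NH)^{-1}. \tag{6}$$
Their derivatives in the direction $H$ are therefore $-NHM$, $-NHN$ and $M^THM$.

Call $k$ *regular for $(B,\Delta)$* if $I+\Delta\Theta$ is singular, or if
$$\eta\,|\partial_{xy}g(\Theta)|\le|g(\Theta)| \tag{7}$$
for all $x\simeq y$ in $B$ and every entry $g$ of $M$, $N$, $P$ and $M^{-1}$. Call $k$ *accurate for $B$* if $\|\widehat C_{k,B}-C_B(z_k)\|\le10L\epsilon$. Let $\Psi^\circ\in\mathcal C_B$ be $\Psi_B$ rounded toward zero. Call $k$ *good for $(B,\Phi)$* if it is accurate for $B$ and regular for $(B,\Psi^\circ-\Phi)$.

The argument has four steps. Lemma 8 shows that most indices are good. Lemma 9 turns (7) into algebraic inequalities. Lemma 10 transfers these to the estimates. Lemma 11 shows that surviving claims cannot disagree.

**Lemma 8.** *Under A1–A3, with probability at least $1-p^{-1}$, at least $4K/5$ indices are good for $(B,\Phi)$, simultaneously for all $|B|\le q$ and $\Phi\in\mathcal C_B$. Without A2, the same holds with "accurate" in place of "good".*

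*Proof.* Fix $B$, a non-random $\Delta$, an entry $g$ and a pair $x\simeq y$ in $B$. Condition as in A2 and put $t=\Omega_{xy}(z_k)$. By (5), $\Theta$ is a fixed matrix plus $tE_{xy}$. If $I+\Delta\Theta$ is singular for every $t$, there is nothing to bound. Otherwise apply (6) around a non-singular point. Computing $\Gamma$ requires inverting a matrix of order at most two. Hence $g$ is a ratio of two polynomials in $t$, each of degree at most two.

We use a crude form of the classical bound on logarithmic derivatives (Macintyre and Fuchs, 1940). If $g\equiv0$, then (7) holds. Otherwise
$$|g'(t)/g(t)|\le\sum_j|t-r_j|^{-1},$$
where the $r_j$ are the complex zeros and poles, at most four in number. Failure of (7) forces $|t-r_j|<4\eta$ for some $j$. This has conditional probability at most $32\eta/\sigma$.

There are at most $4q^4$ choices of $g$ and $xy$. Given $\Omega(z_1),\dots,\Omega(z_{k-1})$, the index $k$ is therefore irregular with probability at most $128L^{-4}<1/100$. If $R$ counts the irregular indices, then $E\,10^R\le1.09^K$, and so
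$$\mathrm{pr}(R\ge K/10)\le10^{-K/10}\,1.09^K\le e^{-K/8}.$$

By Markov's inequality for the squared Frobenius norm, each index is inaccurate for $B$ with probability at most $1/100$. The same tail bound thus holds for the number of inaccurate indices.

There are at most $p^q$ sets $B$. Whatever $\Psi$ is, the difference $\Psi^\circ-\Phi$ lies in a fixed grid of at most $(5\Lambda/\epsilon)^{q^2}$ matrices. By (3), the union bound is at most $2p^{-2}\le p^{-1}$. ∎

**Lemma 9.** *Suppose that $k$ is regular for $(B,\Delta)$ and that the eigenvalues of $\Sigma+\Delta$ lie in $[1/(4L),4L]$. Then the following hold for vertices in $B$.*

*(a) If $x\simeq y$, then $\eta|M_{xa}M_{yb}|\le2|P_{ab}|$ and $\eta|N_{ax}M_{yb}|\le2|M_{ab}|$ for all $a,b$.*

*(b) If $x$ is interior, then $|(M^{-1})_{xx}|\ge\eta/(2L)$.*

*(c) For all $x$ and $w$, $\eta N_{xw}^2\le|N_{xx}|$.*

*(d) If $x$ is interior, then $|M_{xx}|\ge L^{-6}\eta^2$.*

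*Proof.* (a) For $x=y$ the inequalities follow directly from (7). Let $x\ne y$, and put $\alpha=M_{xa}M_{yb}$, $\beta=M_{ya}M_{xb}$ and $r=|P_{ab}|/\eta$. We have
$$\alpha+\beta=\partial_{xy}P_{ab},\qquad\alpha\beta=(\partial_{xx}P_{ab})(\partial_{yy}P_{ab}).$$
Hence $|\alpha+\beta|\le r$ and $\min(|\alpha|,|\beta|)\le r$, which gives $|\alpha|\le2r$. The same argument applies to $-M_{ab}$, with $\alpha=N_{ax}M_{yb}$ and $\beta=N_{ay}M_{xb}$.

(b) Put $g=(M^{-1})_{xx}=1+\sum_{w\simeq x}\Delta_{xw}\Theta_{wx}$. Since $\partial_{xw}g=\Delta_{xw}$, inequality (7) gives $1\le|g|+L|g|/\eta$.

(c) Apply (7) to $\partial_{ww}N_{xx}=-N_{xw}^2$.

(d) We may assume $|M_{xx}|\le1/2$. Then $|(N\Theta)_{xx}|\ge1/2$, so $|N_{xw}|\ge1/(2L)$ for some $w$. By (c), $|N_{xx}|\ge\eta/(4L^2)$. Next,
$$\frac1{4L}\le P_{xx}=\sum_{y\simeq x}\Theta_{xy}M_{yx},$$
so $|M_{yx}|\ge1/(4L^2)$ for some $y\simeq x$. The second inequality of (a), with $a=b=x$, gives $|M_{xx}|\ge\eta^2/(32L^4)\ge L^{-6}\eta^2$. ∎

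**Lemma 10.** *Let $k$ be accurate for $B$, and put $\delta=L^6\epsilon$. Then $\Psi^\circ$ is admissible at $k$, and $\|\widehat\Theta_k(\Psi^\circ)-\Theta\|\le\delta$.*

*Suppose that $\Phi$ is also admissible at $k$. Put $\Delta=\Psi^\circ-\Phi$ and $\widehat M=\widehat\Theta_k(\Psi^\circ)^{-1}\widehat\Theta_k(\Phi)$. Then the eigenvalues of $\Sigma+\Delta$ lie in $[1/(4L),4L]$, and*
$$\max\{\|\widehat\Theta_k(\Phi)-P\|,\ \|\widehat M-M\|,\ \|\widehat M^{-1}-M^{-1}\|\}\le\delta .$$

*Proof.* We have $\widehat C_{k,B}-\Psi^\circ=\Sigma+F$ and $\widehat C_{k,B}-\Phi=\Sigma+\Delta+F$, where $\|F\|\le11L\epsilon\le L^2\epsilon\le L^{-3}$. This proves the eigenvalue statements. The resolvent identity gives
$$\|\widehat\Theta_k(\Psi^\circ)-\Theta\|\le2L^4\epsilon,\qquad\|\widehat\Theta_k(\Phi)-P\|\le8L^4\epsilon.$$
Finally, $M=\Sigma P$ and $M^{-1}=(\Sigma+\Delta)\Theta$. The error in each of these products is at most $2L^3\epsilon+8L^5\epsilon\le\delta$. ∎

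**Lemma 11.** *Suppose that $48L^4\lambda<\eta^2$. Let $(A_u,A_v)$ and $(A'_u,A'_v)$ be surviving claims for the same pair. If $v\in A_u$, then $v\in A'_u$.*

*Proof.* Let $B$ be the union of the four sets, so that $|B|\le4d+2$. Let $\Phi$ and $\Phi'$ be the defenders of the two claims on $B$. At some $k$, each defends its claim against the other. Write $T=\widehat\Theta_k(\Phi)$, $T'=\widehat\Theta_k(\Phi')$, $G=T^{-1}T'$ and $Q=G^{-1}$. The matrix in (D2) is $G$ for the first claim and $Q$ for the second. In particular,
$$|G_{uu}|,\ |G_{vv}|\ge\eta/(4L).$$

Put $\mu=1/(4L^3)$. We have $\|G\|,\|Q\|\le4L^2$ and $(GQ)_{vv}=(QG)_{uu}=1$. Hence there are $a,y\in B$ with
$$|G_{va}|,\ |Q_{av}|,\ |Q_{uy}|,\ |G_{yu}|\ge\mu .$$
The hypothesis gives $\eta\mu^2\ge\eta^2\mu/(4L)>3\lambda$. We now apply (D2) three times, each time followed by (D1) for the other claim.

1. Since $v\in A_u$, we have $3\lambda<\eta|G_{uu}G_{va}|\le2|T'_{ua}|+\lambda$. Hence $a\in A'_u$.
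2. Since $a\in A'_u$, we have $3\lambda<\eta|Q_{uy}Q_{av}|\le2|T_{yv}|+\lambda$. Hence $y\in A_v$.
3. Since $y\in A_v$, we have $3\lambda<\eta|G_{vv}G_{yu}|\le2|T'_{vu}|+\lambda$. Hence $v\in A'_u$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 8. The bound on $\epsilon$ implies $48L^4\lambda<\eta^2$ and $\delta\le\eta/(4L)$. By Lemma 11, it suffices to show that the true claim $(S[u],S[v])$ survives.

Fix an allowed $B$, so that $u$ and $v$ are interior. Let $\Phi'\in\mathcal C_B$, and let $k$ be good for $(B,\Phi')$. We show that $\Psi^\circ$ defends the claim against $\Phi'$ at $k$.

Condition (D1) follows from Lemma 10 and $\delta\le\lambda$. Suppose that $\Phi'$ is admissible at $k$. Lemmas 9(b) and 10 give the first inequality in (D2). Since $\|M\|,\|\widehat M\|\le4L^2$, Lemmas 9(a) and 10 give
$$\eta|\widehat M_{xa}\widehat M_{yb}|\le2|\widehat\Theta_k(\Phi')_{ab}|+(2+8L^2)\delta\le2|\widehat\Theta_k(\Phi')_{ab}|+\lambda .$$
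More than $K/2$ indices are good, so the claim survives. ∎

*Proof of Theorem 2.* Work on the appropriate event of Lemma 8. If $uv\notin S$, take $A=S[u]$. For every allowed $B$ we have $\Theta_{uv}=0$. By Lemma 10, $\Psi^\circ$ satisfies (2) at every accurate index. The pair is therefore explained away.

Now assume A2 and let $uv\in S$. Given $A$, take $B=A\cup S[u]\cup S[v]$, which has at most $3d$ elements. Let $\Phi\in\mathcal C_B$, and let $k$ be a good index at which $\Phi$ is admissible. By Lemma 9(a) and (d),
$$|P_{uv}|\ge\tfrac12\eta\,|M_{uu}M_{vv}|\ge\tfrac12L^{-12}\eta^5=\tfrac12L^{-52}\sigma^5>2\lambda .$$
Lemma 10 gives $|\widehat\Theta_k(\Phi)_{uv}|>\lambda$. Thus (2) fails at every good index, and the pair is retained. ∎

### A.2 Proof of Theorem 4

Form $J=\lfloor p/6\rfloor$ independent blocks of at most six vertices each. The remaining vertices are isolated, with diagonal entries as in (4) around the value one.

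We construct two types of block from the same random variables $\xi$, which are independent across blocks. Their observed covariances $C^{(0)}(z)$ and $C^{(1)}(z)$ will have eigenvalues bounded above and below by absolute constants. They will also satisfy
$$\sup_z\|C^{(1)}(z)-C^{(0)}(z)\|\le c\sigma^r, \tag{8}$$
with $r=2$ for part (a) and $r=5$ for part (b).

Under $\mathbb P_0$, all blocks have type 0. Under $\mathbb P_j$, only block $j$ has type 1. For two centered Gaussian laws,
$$1+\chi^2=\det(I-R^2)^{-1/2},\qquad R=(C^{(0)})^{-1/2}(C^{(1)}-C^{(0)})(C^{(0)})^{-1/2},$$
provided $\|R\|<1$. Condition on $\xi$ and the design. Independence of the blocks and (8) give, for small $\sigma$,
$$\chi^2\Big(J^{-1}\sum_{j=1}^J\mathbb P_j,\ \mathbb P_0\Big)\le\frac{\exp(c'n\sigma^{2r})-1}{J}.$$
If $c'n\sigma^{2r}\le\log J$, the total variation distance is less than $1/2$. Let $S_0$ be the graph under $\mathbb P_0$. In both constructions, a type 1 block lacks an edge of $S_0$. The hypotheses then give the event $\{\check S\supseteq S_0\}$ probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under each $\mathbb P_j$. This is a contradiction, so it remains to construct the blocks.

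**Blocks for part (a).** We start from the exchange of a leaf with its neighbor, as in Katiyar et al. (2019). On the vertices $(u,w,v)$, put
$$\Omega_0=\begin{pmatrix}2&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad\Omega_1=\begin{pmatrix}1&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad\Psi_0=e_ue_u^T,\qquad\Psi_1=e_we_w^T .$$
Then $\Omega_0^{-1}+\Psi_0=\Omega_1^{-1}+\Psi_1$. Type 0 has the path $w-u-v$, and type 1 has the path $u-w-v$.

The matrix $M=\Omega_0^{-1}\Omega_1$ satisfies $Me_u=e_w$ and $Me_v=e_v$, so $(M^THM)_{uv}=H_{wv}$. Thus $H\mapsto M^THM$ maps the symmetric matrices supported on the first path bijectively onto those supported on the second.

Let $H_1,\dots,H_5$ be the matrices $E_{xy}$, $x\simeq y$, of the first path. Let $H_6,\dots,H_{10}$ be the preimages of those of the second path. With $\phi_k$ as in (4) and independent $\xi_{kj}$ uniform on $[-1/2,1/2]$, put
$$H(z)=\sigma\sum_k\phi_k(z)\sum_{j=1}^{10}\xi_{kj}H_j .$$
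The precision curves are $\Omega_0+H(z)$ and $\Omega_1+M^TH(z)M$.

In either type, each free entry at $z_k$ contains an independent summand $\sigma\xi_{kj}$ that affects no other entry. Hence A2 holds. Assumption A1 holds for small $\sigma$ and large $\Lambda$. Both inverses have the same first-order term $-\Omega_0^{-1}H(z)\Omega_0^{-1}$, which proves (8) with $r=2$.

**Blocks for part (b).** On the path $x-u-w$, in this order, put
$$\Omega_*=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad\Psi_0=\begin{pmatrix}1&3&0\\3&9&0\\0&0&0\end{pmatrix},\qquad\Psi_1=\tfrac12e_we_w^T,$$
and $\Delta=\Psi_0-\Psi_1$. The matrix
$$4(\Omega_*^{-1}+\Delta)=\begin{pmatrix}7&14&1\\14&40&2\\1&2&1\end{pmatrix}$$
has leading minors $7$, $84$ and $72$, so it is positive definite. For $\Omega$ supported on the path and close to $\Omega_*$, Cramer's rule gives
$$M_{uu}=\frac{(1+\Omega_{xx}+3\Omega_{xu})(1-\Omega_{ww}/2)}{\det(I+\Delta\Omega)}.$$
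Both factors in the numerator vanish at $\Omega_*$. Hence $M_{uu}=\mathcal O(\|\Omega-\Omega_*\|^2)$.

Take two copies of this path, with centers $u$ and $v$, and join the centers by an edge. Extend $\Psi_0$, $\Psi_1$ and $\Delta$ by direct sums. Type 0 has confounder $\Psi_0$ and the curve (4) on this graph, with $\Omega^0=\Omega_*\oplus\Omega_*$.

Let $t=\Omega_{uv}(z)$, and let $M$ and $N$ be evaluated with this entry set to zero. These two matrices are block diagonal. Formula (6) with $H=tE_{uv}$ shows that $P(z)=(\Omega(z)^{-1}+\Delta)^{-1}$ satisfies
$$P_{uv}(z)=\frac{t\,M_{uu}M_{vv}}{1-t^2N_{uu}N_{vv}}=\mathcal O(\sigma^5).$$

Type 1 has confounder $\Psi_1$ and precision matrix $P(z)-P_{uv}(z)E_{uv}$. Its graph is the complete graph on six vertices with $uv$ removed, so its degree is five. Both types satisfy A1 for small $\sigma$ and large $\Lambda$, and type 0 satisfies A2. Since $P(z)^{-1}+\Psi_1=\Omega(z)^{-1}+\Psi_0$, inequality (8) holds with $r=5$. ∎

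### A.3 Proof of Proposition 5

(a) We count dimensions, as in Sontag (2002). Suppose that $uv\in S\setminus S'$. Let $A$ be the set of neighbors of $u$ in $S'$, and put $\Delta=\Psi-\Psi'$. The $u$-th row of $\Omega_k'$ is supported on $\{u\}\cup A$, and it annihilates every column of $(\Omega'_k)^{-1}$ except the $u$-th. Therefore
$$\det(\Omega_k^{-1}+\Delta)_{\{u\}\cup A,\ \{v\}\cup A}=0,\qquad k\in[K]. \tag{9}$$
This determinant involves $r\le\binom{d+3}{2}-2$ distinct entries of $\Delta$.

For each fixed value of those entries, the determinant is a non-zero rational function of $\Omega_k$. Indeed, at $\Omega_k=t^{-1}(I+\tfrac12E_{uv})$ it is a polynomial in $t$ whose coefficient of $t^{|A|+1}$ is non-zero.

Let $s$ be the dimension of the space of symmetric matrices supported on $S$. The solutions of (9) form a semialgebraic set of dimension at most $r+K(s-1)<Ks$. Its projection onto the tuples $(\Omega_k)$ has measure zero. Take the union over the finitely many triples $(u,v,A)$.

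(b) Let $\mathcal V$ be the set of positive definite matrices $\Sigma'$ of order $d+1$ whose inverse $\Omega'$ has $\Omega'_{uv}=0$. This is a smooth hypersurface with normal vector $\Omega'E_{uv}\Omega'$.

Near $\Omega'=I$, the columns $\Omega'e_u$ and $\Omega'e_v$ vary independently over open subsets of $e_v^\perp$ and $e_u^\perp$. The normal vectors therefore span all symmetric matrices whose $uu$ and $vv$ entries vanish. This space has dimension $\binom{d+2}{2}-2\ge K$.

Choose $K$ points of $\mathcal V$ with linearly independent normals $\nu_k$. Consider the map $(\Sigma'_1,\dots,\Sigma'_K,\Delta)\mapsto(\Sigma'_k-\Delta)_k$ at these points and $\Delta=0$. A vector orthogonal to the range of its derivative has the form $(c_k\nu_k)_k$ with $\sum_kc_k\nu_k=0$, so it is zero. The map is thus a submersion there, and its image contains an open set of positive definite tuples. Writing $\Delta$ as a difference of two positive semidefinite matrices completes the proof. ∎

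### A.4 Proofs for Estimation and Confidence Intervals

*Proof of Theorem 6.* Work on the event of Lemma 8, where $\widehat S=S$. Fix $x$ and $y$. By Lemma 10, $\Psi^\circ$ is a permitted choice in the definition of $\widehat\Psi_{xy}$. Let $\Phi$ be any permitted choice, and put $\Delta=\Psi^\circ-\Phi$. There is a good index at which (2) holds for all three witnesses.

Let $(u,v)$ be the witness for $(x,y)$. Both $u$ and $v$ are interior, and $|P_{uv}|\le2\lambda$ by Lemma 10. Apply Lemma 9(a) first to $y\simeq v$ and then to $x\simeq u$:
$$\eta|M_{yu}M_{vv}|\le4\lambda,\qquad\eta|N_{yx}M_{uu}|\le2|M_{yu}|.$$
By Lemma 9(d), $|N_{xy}|\le\nu:=8L^{12}\eta^{-6}\lambda$. The other two witnesses give $|N_{xx}|,|N_{yy}|\le\nu$. By Lemma 9(c), the columns $Ne_x$ and $Ne_y$ have squared Euclidean norm at most $L\nu/\eta$.

From $\Delta=(I+\Delta\Theta)N$ and its transpose,
$$\Delta=N+N\Theta(\Sigma+\Delta)\Theta N .$$
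Since $\|\Theta(\Sigma+\Delta)\Theta\|\le4L^3$, we obtain
$$|\widehat\Psi_{xy}-\Psi_{xy}|\le\epsilon+\nu+4L^4\nu/\eta\le\epsilon+40L^{81}\sigma^{-7}\epsilon\le L^{83}\sigma^{-7}\epsilon .$$

For the second assertion, let $B=S[u]\cup S[v]$, so that $\Omega_{uv}(z)=(\Sigma_B(z)^{-1})_{uv}$. The matrix $\widehat C_B(z)-\widehat\Psi_B$ is within $Lr(z)\le1/(2L)$ of $\Sigma_B(z)$ in spectral norm. The resolvent identity gives the bound $2L^3r(z)$. ∎

*Proof of Corollary 7.* With probability tending to one, $\widehat S=S$ and $\|\widehat\Psi-\Psi\|_\infty\le n^{-2/5+o(1)}$. Also $m\asymp n^{3/4}$ with probability tending to one.

Condition on the curve, on $\Psi$ and on which observations fall in the window. The entries of $\widehat C_B(z)$ then have bias $\mathcal O(D^2n^{-1/2})=o(n^{-3/8})$ and variance $\mathcal O(1/m)$. Put $\beta_x=\Omega(z)e_x$ for $x\in\{u,v\}$. These vectors are supported on $B$, and expanding the inverse gives
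$$\widehat\Omega_{uv}(z)-\Omega_{uv}(z)=-\beta_u^T\{\widehat C(z)-C(z)\}\beta_v+o_P(n^{-3/8}).$$

Up to sign and the negligible bias, the leading term is a centered average of $m$ i.i.d. copies of $(\beta_u^TY)(\beta_v^TY)$. These have bounded fourth moments. Their variance is $V_{uu}V_{vv}+V_{uv}^2+o(1)$, where $V=\Omega(z)C(z)\Omega(z)$. This is bounded away from zero, because $V_{xx}\ge\Omega_{xx}(z)\ge1/\Lambda$. Lyapunov's theorem and the consistency of $\widehat V_{uu}$, $\widehat V_{vv}$ and $\widehat V_{uv}$ finish the proof. ∎

## References

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4):855–881, 2006.

V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Stat.*, 40(4):1935–1967, 2012.

A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

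S. Geng, M. Kolar, and O. Koyejo. Joint nonparametric precision matrix estimation with confounding. *arXiv:1810.07147*, 2018.

A. Katiyar, J. Hoffmann, and C. Caramanis. Robust estimation of tree structured Gaussian graphical models. In *Proc. of ICML*, 2019.

M. Kolar, A. P. Parikh, and E. P. Xing. On sparse nonparametric conditional covariance selection. In *Proc. of ICML*, 2010.

P. Li. Common-DAG support from targeted covariance changes under confounding. *arXiv:2611.15052*, 2026.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Stat.*, 40(3):1637–1664, 2012.

J. Lu, M. Kolar, and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*, 18, 2018.

G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 22(3):925–965, 2020.

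A. J. Macintyre and W. H. J. Fuchs. Inequalities for the logarithmic derivatives of a polynomial. *J. London Math. Soc.*, 15:162–168, 1940.

N. Pfister, S. Weichwald, P. Bühlmann, and B. Schölkopf. Robustifying independent component analysis by adjusting for group-wise stationary noise. *J. Mach. Learn. Res.*, 20, 2019.

R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 85(4):777–792, 2003.

D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In *Proc. of NIPS*, 2015.

R. D. Shah, B. Frot, G.-A. Thanei, and N. Meinshausen. Right singular vector projection graphs: Fast high dimensional covariance matrix estimation under latent confounding. *J. R. Stat. Soc. B*, 82(2):361–389, 2020.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12:553–583, 2002.

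D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

K. M. Tan, Y. Ning, D. M. Witten, and H. Liu. Replicates in high dimensions, with applications to latent variable graphical models. *Biometrika*, 103(4):761–777, 2016.

J. Wang and M. Kolar. Inference for sparse conditional precision matrices. *arXiv:1412.7638*, 2014.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. *arXiv:2610.28330*, 2026.

A. Zahin, R. Anguluri, L. Sankar, O. Kosut, and G. Dasarathy. Robust model selection of Gaussian graphical models. *arXiv:2211.05690*, 2022.

S. Zhou, J. D. Lafferty, and L. A. Wasserman. Time varying undirected graphs. *Mach. Learn.*, 80(2–3):295–319, 2010.
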